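# The Complexity of Fitting a Polynomial to Noisy Data

Claude

*Autonomous unpublished manuscript*

## Abstract

Arora and Khot posed the following problem. The input consists of points $(x_1,y_1),\ldots,(x_m,y_m)$ in $[-1,1]^2$, a degree $d$, a noise level $\delta$ and a threshold $\rho$. One seeks polynomials $h$ of degree at most $d$, bounded by 1 on $[-1,1]$, such that

$$|h(x_i)-y_i|\le\delta\qquad\text{for at least }\rho m\text{ indices }i. \tag{1}$$

They showed that the solutions can be too numerous to list, and left open whether a single solution can be found in polynomial time.

We determine the complexity of this task almost exactly. Let $n=md/\delta$. For arbitrary data, if a solution exists, then a solution with error $2\delta$ can be found in time $n^{O(\log^2 n)}$, with no loss in $d$ or $\rho$. Our main result is that this is essentially optimal. Under the Exponential Time Hypothesis, no algorithm runs in time $n^{o(\log^2 n/(\log\log n)^2)}$. This holds for every fixed $\rho\in(0,1)$, even if the algorithm is allowed error $\delta^{1-c}$ for a small constant $c>0$. The algorithm also extends to mixtures with arbitrary weights, and to listing all solutions in time quasi-polynomial in the number of essentially different ones.

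## 1 Introduction

This paper asks how much search is needed to find a curve among noisy points, most of which may be outliers. We use the formulation of Arora and Khot [1], who were motivated by machine vision. A real polynomial is *well-behaved* if it has degree at most $d$ and maps $[-1,1]$ into itself. It is *$(\rho,\delta)$-fitting* if it is well-behaved and satisfies (1).

**Definition 1** *(Single Curve Problem) Given $m$ datapoints in $[-1,1]^2$, not necessarily distinct, and parameters $d,\delta,\rho$ for which a $(\rho,\delta)$-fitting polynomial exists, find a $(\rho,2\delta)$-fitting polynomial. The size of the instance is $n=md/\delta$.*

Without noise, Sudan's algorithm [14] lists all solutions in polynomial time when the agreement is large enough. Arora and Khot showed that noise can raise the number of well-separated solutions to $\exp(d^{0.5-\epsilon})$. They gave an exponential time algorithm for data drawn from a mixture of polynomials, and a polynomial time one when the mixing weights are nondegenerate. Their counterexample bounds only the length of the output. It does not decide whether exponential search is needed to find one curve, and they raise this question in their conclusions.

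Later algorithms treat the case in which the outliers are a randomly placed minority. Guruswami and Zuckerman [8] tolerate an outlier rate of about $1/\log d$, and Kane, Karmalkar and Price [11] tolerate any rate below $1/2$. For higher rates, the latter paper raises the bound on the list size to $\exp(\Omega(d))$ and describes an $\exp(O(d))$ time sampling algorithm. For arbitrary data there is the generic $m^{O(d)}$ time method for fitting linear models, and fitting general linear models is NP-hard and W[1]-hard [4]. Several exact decoding problems for polynomials are also NP-hard [7, 13], but those reductions rely on exact arithmetic.

Our first result is that exponential search is unnecessary. Running times omit a factor polynomial in the length of the input.

**Theorem 1.** *Let $d\ge2$ and $0<\eta<1/2$. There is a deterministic algorithm, running in time $\exp(O(\log d\cdot\log^2(d/\eta)))$, that finds a $(\rho,\delta+\eta)$-fitting polynomial whenever a $(\rho,\delta)$-fitting one exists. In particular, the Single Curve Problem can be solved in time $n^{O(\log^2 n)}$.*

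The main result of the paper is that all three logarithms are needed. The Exponential Time Hypothesis (ETH) [9] implies that satisfiability of 3CNF formulas with $\nu$ variables cannot be decided in time $2^{o(\nu)}$.

**Theorem 2.** *There is an absolute constant $c>0$ such that the following holds for every fixed rational $\rho\in(0,1)$. A 3CNF formula with $\nu$ variables can be converted into datapoints and parameters $d,\delta$ so that:*

- *if the formula is satisfiable, there is a $(\rho,\delta)$-fitting polynomial;*
- *if it is unsatisfiable, there is no $(\rho,\delta^{1-c})$-fitting polynomial.*

*The time for the conversion, the size $n$ and the value $1/\delta$ are all $\exp(\Theta((\nu\log^2\nu)^{1/3}))$. Consequently, under ETH the Single Curve Problem cannot be solved in time $n^{o(\log^2 n/(\log\log n)^2)}$.*

Thus, under ETH, the complexity of the problem is $\exp((\log n)^{3+o(1)})$. The problem is neither solvable in polynomial time nor NP-hard. Few natural problems are known to have matching quasi-polynomial bounds; Kisfaludi-Bak [12] gives an example in the hyperbolic plane and lists others.

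The algorithm also bears on the original task of listing all curves. Up to quasi-polynomial factors, the length of the list is the only obstacle.

**Theorem 3.** *Let $r>0$, and let $N$ be the largest number of $(\rho,\delta+\eta)$-fitting polynomials with pairwise $\ell_\infty$ distances above $r$. One can output at most $N$ such polynomials so that every $(\rho,\delta)$-fitting polynomial is within $3r+\eta$ of one of them. The running time is that of Theorem 1 multiplied by $(N+1)^{O(\log(d/\eta))}$.*

### 1.1 The techniques used

The algorithm rests on the fact that the left and right parts of a well-behaved polynomial share little information. They interact through $O(\log d)$ length scales. At each scale only $O(\log n)$ moments matter, each to $O(\log n)$ bits. This is the expansion behind the fast multipole method [6], which was applied to interpolation in [5]. We use it to show that two polynomials with the same moments at a point can be spliced there without raising the degree. Well-behaved polynomials then become paths in a small graph, and we decode as one does on the trellis of a code [15].

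For the lower bound we must turn this shared information into the memory of a computation. Datapoints can force a polynomial to simulate a nondeterministic machine, but only one with $O(\log n)$ bits of memory. However, the degree bound imposes a second constraint: a signal emitted by the machine must have almost no frequencies above a cutoff.

We show that a machine under this constraint can store about $\log^2 n/\log\log n$ bits in its own output, and cannot lie when it reads them back. The reason is the classical principle that an integer sequence with small high-order differences is a polynomial, familiar from the theory of integer-valued entire functions [2]. The storage uses only low frequencies. A narrow band just below the cutoff stays free, and it acts as a fresh copy of the same constraint at a slower rate. We can therefore repeat the construction about $\log n/\log\log n$ times.

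## 2 Basic definitions

Logarithms are to base 2. For a function on $[-1,1]$, $\|f\|_\infty$ is the supremum of $|f|$. The $k$th Chebyshev polynomial is $T_k$.

For a function on $\mathbb R$ we write $\hat f(\xi)=\int f(t)e^{-i\xi t}dt$. For a sequence on $\mathbb Z$ we write $\hat v(\xi)=\sum_x v(x)e^{-i\xi x}$ and $\Delta v(x)=v(x)-v(x-1)$. For $|\xi|\le\pi$, the operator $\Delta$ multiplies $|\hat v(\xi)|$ by a factor between $|\xi|/2$ and $\min(|\xi|,2)$.

**Definition 2** *For a sequence $v$ and $0<a<\pi$, let*
$$\|v\|_{>a}=\Big(\frac1{2\pi}\int_{a<|\xi|\le\pi}|\hat v(\xi)|^2d\xi\Big)^{1/2}.$$
*This is the $\ell_2$ distance from $v$ to the sequences with frequencies in $[-a,a]$.*

We need three classical inequalities (see [2, 3]).

**Theorem 4.**

1. *(Markov) A polynomial $p$ of degree $d$ has $\|p'\|_\infty\le d^2\|p\|_\infty$.*
2. *(Bernstein) Let $g(t)=\int_{-H}^He^{i\xi t}d\mu(\xi)$ for a finite complex measure $\mu$, and suppose $|g|\le Y$ on $\mathbb R$. Then $|g^{(k)}|\le H^kY$ on $\mathbb R$, and $|g(t)|\le Ye^{H|\mathrm{Im}\,t|}$ on $\mathbb C$.*
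3. *(Remez) If a polynomial of degree $k$ is bounded by 1 on all but a fraction $s<1$ of an interval, then it is bounded by $\big(\frac{1+\sqrt s}{1-\sqrt s}\big)^k$ on the whole interval.*

## 3 A trellis for well-behaved polynomials

Let $D=d+1$, and let $z_1<\cdots<z_D$ be the zeroes of $T_D$. Consecutive zeroes are at least $4/D^2$ apart. The *cuts* $c_i=(z_i+z_{i+1})/2$ divide $[-1,1]$ into intervals $I_1,\ldots,I_D$ with $z_i\in I_i$.

A *trellis* is a multigraph with layers $0,\ldots,D$, whose edges join consecutive layers and are labelled by polynomials. A path $\pi$ through all the layers defines a function $f_\pi$, equal on $I_i$ to the label of the $i$th edge.

**Theorem 5.** *In time $\exp(O(\log d\cdot\log^2(d/\eta)))$ one can build a trellis such that:*

*(a) every well-behaved $p$ has a path $\pi$ with $\|p-f_\pi\|_\infty\le\eta$;*

*(b) from any path $\pi$ one can efficiently compute a well-behaved $p_\pi$ with $\|p_\pi-f_\pi\|_\infty\le\eta$.*

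Let $\gamma=\eta/(CD^4)$ for a large constant $C$. The Lagrange basis for the nodes $z_j$ is
$$\ell_j(x)=\frac{w_jT_D(x)}{x-z_j},\qquad w_j=\frac1{T_D'(z_j)}.$$
We have $|w_j|\le1/D$, and $\|\ell_j\|_\infty\le D$ by Markov's inequality.

Fix a cut $c$. A *shell* is the set of nodes on one side of $c$ whose distance from $c$ lies in $(2\lambda,4\lambda]$, where $\lambda$ is a power of 2. Its center is $u=c\pm3\lambda$. There are $O(\log d)$ nonempty shells, and each has $3\lambda\ge1/D^2$. The moments of $p$ on a shell are
$$\mu_k(p)=\sum_{z_j\in\text{shell}}w_j\,p(z_j)\Big(\frac{z_j-u}{\lambda}\Big)^k,\qquad\text{so that } |\mu_k(p)|\le\|p\|_\infty .$$

A *signature* at $c$ specifies a multiple of $\gamma$ in $[-2,2]$ for each nonempty shell and each $k\le\log(1/\gamma)$. A polynomial *matches* the signature if all these moments are within $\gamma$ of the specified values. The number of signatures is $\exp(O(\log d\cdot\log^2(1/\gamma)))$.

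For a polynomial $h$ of degree at most $d$, put $h^+=\sum_{z_j>c}h(z_j)\ell_j$ and $h^-=h-h^+$.

**Lemma 6.** *Let $p,q$ have degree at most $d$ and norm at most 2, and let them match the same signature at $c$. Then $h=q-p$ satisfies $|h^+|=O(D^3\gamma)$ on $[-1,c]$ and $|h^-|=O(D^3\gamma)$ on $[c,1]$.*

PROOF: Take a shell and a point $x$ on the other side of $c$, so that $|x-u|\ge3\lambda$. Expanding $1/(x-z_j)$ about $u$ gives
$$\Big|\sum_{z_j\in\text{shell}}h(z_j)\ell_j(x)\Big|=\Big|T_D(x)\sum_{k\ge0}\frac{\mu_k(h)\lambda^k}{(x-u)^{k+1}}\Big|\le D^2\sum_{k\ge0}|\mu_k(h)|\,3^{-k}.$$
The moments of $h$ are at most $2\gamma$ for $k\le\log(1/\gamma)$, and at most 4 for all $k$. So the right side is $O(D^2\gamma)$. Now sum over the shells. □

PROOF OF THEOREM 5: Layer $i$ consists of the signatures at $c_i$. Layers 0 and $D$ each hold one empty signature.

Take signatures $s,s'$ in layers $i-1,i$ and a multiple $a\in[-2,2]$ of $\gamma$. By linear programming, look for a polynomial $p$ of degree at most $d$ that matches $s$ and $s'$, has $|p(z_i)-a|\le\gamma$, and is bounded by 1 on a grid of mesh $\gamma/d^2$. If one exists, make it the label of an edge from $s$ to $s'$. By Markov's inequality, every label has norm at most $1+\gamma$.

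For (a), round the moments of $p$ and the values $p(z_i)$ to the nearest multiples of $\gamma$. The corresponding programs are feasible, so we get a path with labels $p_1,\ldots,p_D$. Split the Lagrange expansion of $p_i-p$ into the nodes left of $z_i$, the node $z_i$, and the nodes right of $z_i$. By Lemma 6 and the bound on $\ell_i$, each part is $O(D^3\gamma)$ on $I_i$.

For (b), let the labels be $p_1,\ldots,p_D$, and put
$$q=p_1+\sum_{i=1}^{d}(p_{i+1}-p_i)^+,$$
where the $i$th term is split at $c_i$. On $I_k$, the $i$th term is within $O(D^3\gamma)$ of $p_{i+1}-p_i$ if $i<k$, and of 0 if $i\ge k$. Hence $\|q-f_\pi\|_\infty=O(D^4\gamma)$. Dividing $q$ by a suitable $1+O(D^4\gamma)$ makes it well-behaved.

The rounding in (a) uses only half the allowed error $\gamma$. It therefore suffices to compute the coefficients of the programs to polynomially many bits. □

## 4 Fitting curves and mixtures of curves

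PROOF OF THEOREM 1: Build the trellis with accuracy $\eta/2$. Give each edge a weight equal to the number of datapoints over its interval that lie within $\delta+\eta/2$ of its label. By (a), some path has weight at least $\rho m$. Find a heaviest path $\pi$ by dynamic programming. By (b), $p_\pi$ is $(\rho,\delta+\eta)$-fitting. □

**Corollary 7.** *Suppose there are $k$ well-behaved polynomials such that every datapoint is within $\delta$ of one of them. Then $k$ such polynomials, with $\delta+\eta$ in place of $\delta$, can be found in time $\exp(O(k\log d\cdot\log^2(d/\eta)))$.*

PROOF: Search the $k$-fold product of the same trellis, keeping only those tuples of edges that come within $\delta+\eta/2$ of all datapoints over their interval. □

**Remark:** No assumption on the mixing weights is made. Whenever the sample determines the mixture at noise level $\delta+\eta$, this algorithm recovers it.

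### 4.1 Listing all curves

PROOF OF THEOREM 3: Build the trellis with accuracy $\eta'=\eta/10$. Call a path *heavy* if $f_\pi$ is within $\delta+\eta'$ of at least $\rho m$ datapoints. Regard $f_\pi$ as a vector indexed by a grid $X$ of mesh $\eta'/d^2$, with the $\ell_\infty$ distance. Given a box in $\mathbb R^X$, we can find a heavy path inside it, if there is one, by first deleting the edges that leave the box.

Put $R=r+2\eta'$. We grow a set $\mathcal C$ of heavy paths with pairwise distances above $R$. By (b), $|\mathcal C|\le N$ at all times.

To find a new member we use a halving argument in the spirit of Indyk [10]. A recursive call receives a box and a set $\mathcal C'\subseteq\mathcal C$, such that every point of the box is farther than $R$ from every member of $\mathcal C\setminus\mathcal C'$. The first call receives all of $\mathbb R^X$ and $\mathcal C'=\mathcal C$. If $\mathcal C'$ is empty, any heavy path in the box is a new member. Otherwise let $g$ be the coordinatewise median of $\mathcal C'$, and do the following.

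- For each $x\in X$, recurse on the part of the box where $f(x)>g(x)+R$, keeping the members of $\mathcal C'$ that exceed $g$ at $x$. Do the same for $f(x)<g(x)-R$. Each call keeps at most half of $\mathcal C'$.
- Pick one heavy path, if any, in the part of the box within $R$ of $g$. Either it is a new member, or every path in this part is within $3R$ of $\mathcal C$.

This takes $|X|^{O(\log(N+2))}$ box queries. When no new member is found, every heavy path is within $3R$ of $\mathcal C$, and we output $\{p_\pi:\pi\in\mathcal C\}$. By Theorem 5 and Markov's inequality, every $(\rho,\delta)$-fitting polynomial is within $3R+4\eta'=3r+\eta$ of this list. □

## 5 Transmitters and the lower bound

The rest of the paper proves Theorem 2. Its notation is independent of Sections 3 and 4. Throughout, $L$ is a sufficiently large even integer, $P=100L$ and $\sigma=1/4$. A *word* is a multiple of $2^{-P}$ in $[-1,1]$.

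**Definition 3** *A transmitter has $w$ bits of memory, initially zero, and works for $T$ rounds. Each round has its own fixed list of at most $L$ instructions. An instruction names at most $10P$ memory bits. For each value of these bits, it lists their permitted new values, one of which is chosen nondeterministically. If none is permitted, the execution dies.*

*After round $x$, the word $v(x)$ in a designated location is emitted. A run is an execution that does not die. Its output is the sequence $v$, with $v(x)=0$ for $x\notin[1,T]$.*

**Definition 4** *A transmitter is quiet if there are a continuous function $F:\mathbb R\to[-1,1]$, vanishing outside $[0,T]$, and a run with output $v$, such that*
$$\int_{|\xi|>\sigma}|\hat F(\xi)|\,d\xi\le2^{-P}\qquad\text{and}\qquad|v(x)-F(x)|\le2^{1-P}\ \text{ for all }x\in\mathbb Z.$$
*It is $\epsilon$-loud if every run has $\|v\|_{>\sigma}\ge\epsilon$.*

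For a quiet transmitter, $F_0$ denotes the part of $F$ with frequencies in $[-\sigma,\sigma]$. By Fourier inversion and Bernstein's inequality,
$$|F-F_0|\le2^{-P},\qquad|F_0^{(k)}|\le2\sigma^k. \tag{2}$$

The next two lemmas are proved in Sections 6 and 7. Let $N=\lfloor L^2/(40\log L)\rfloor$.

**Lemma 8.** *Let $\Pi$ be a transmitter with memory $w\le L^3$ and $T\le2^{2L}$ rounds, and let $B$ be an integer with $L^6\le B\le2^L$. In time $2^{O(L)}$ one can build a transmitter $\Pi'$ with $B(T+1)$ rounds and memory at most*
$$\max(w-N,0)+C_0L^2/\log B,$$
*where $C_0$ is an absolute constant. If $\Pi$ is quiet, then so is $\Pi'$. If $\Pi$ is $\epsilon$-loud, with $2^{-7L}\le\epsilon\le2^{-6L}$, then $\Pi'$ is $(\epsilon/8)$-loud.*

**Lemma 9.** *There is an absolute constant $c>0$ such that the following holds for every fixed rational $\rho\in(0,1)$. A transmitter with memory at most $C_0L$ and fewer than $2^{4L}$ rounds can be converted, in time $2^{O(L)}$, into an instance with $n$ and $1/\delta$ both $2^{\Theta(L)}$. If the transmitter is quiet, there is a $(\rho,\delta)$-fitting polynomial. If it is $2^{-7L}$-loud, there is no $(\rho,\delta^{1-c})$-fitting polynomial.*

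PROOF OF THEOREM 2: Start with a transmitter that guesses an assignment, checks the clauses one at a time, and always emits 0. It has memory $w=\nu+O(L)$ and $O(\nu^3)$ rounds. If the formula is satisfiable, the transmitter is quiet, with $F=0$. Otherwise it has no runs, so it is $2^{-6L}$-loud.

Take $B=L^{c_0}$, where the integer constant $c_0\ge6$ is large enough that $C_0L^2/\log B\le N/2$. Apply Lemma 8 a total of $s=\lfloor L/\log(2B)\rfloor$ times. The memory falls to at most $\max(w-sN/2,\,N/2)$. Since $sN=\Theta(L^3/\log^2L)$, this is at most $N$ for a suitable $L=\Theta((\nu\log^2\nu)^{1/3})$. The number of rounds grows by a factor of at most $2^L$, so it stays below $2^{2L}$.

Apply Lemma 8 once more with $B=2^L$. The memory is now at most $C_0L$, and there are fewer than $2^{4L}$ rounds. Also $2^{-6L}8^{-(s+1)}\ge2^{-7L}$. Lemma 9 gives the instance.

Finally, $\log^3n/(\log\log n)^2=O(\nu)$, which gives the statement about ETH. □

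## 6 Storing memory in the signal

In this section we prove Lemma 8. Put
$$T'=B(T+1),\quad J=4L,\quad M=\Big\lfloor\frac{L}{16\log L}\Big\rfloor,\quad r=\Big\lceil\frac{40L}{\log B}\Big\rceil,\quad\omega=\sigma-\frac\sigma B .$$
Then $T'+J\le2^{4L}$ and $2^{40L}\le B^r\le2^{41L}$.

Let $\psi$ be the distribution function of a sum of $5L$ independent variables, each uniform on $[0,L]$. It equals 0 for $t\le0$ and 1 for $t\ge5L^2$. Differentiating one convolution factor at a time shows that $|\psi^{(i)}|\le(2/L)^i$ for $i\le J$.

### 6.1 The construction

**The signal.** Divide the rounds of $\Pi'$ into blocks of length $L^3$, and let $t_k$ be the midpoint of block $k$. Block $k$ has a polynomial $R_k$, fixed in advance. It also has an integer $u_k$ with $|u_k|<2^{L/2}$, which $\Pi'$ holds in memory during the second half of the block. Both are specified below.

Each $R_k$ has the form $\binom{t-t'}{j}$, where $j<M$ and $t'$ is an integer within $L^4/2$ of every point of the block. Within that distance of $t'$, the polynomial and all its derivatives are at most $L^{4M}\le2^{L/4}$ in absolute value.

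For any run, define
$$Z(x)=\sum_{k:\,t_k\le x}u_kR_k(x),\qquad G(t)=2^{-L}\sum_ku_kR_k(t)\,\psi(t-t_k).$$
Thus $Z$ is integer valued and piecewise polynomial, and $2^LG$ is a smoothed version of it. Near any point, all but at most one of the terms of $G$ are polynomials of degree below $M$. So Leibniz's rule gives
$$|G^{(J)}|\le2^{-L}\cdot2^J\cdot2^{3L/4}\,(2/L)^{J-M}\le L^{-2L}. \tag{3}$$

In round $x$, lying in block $k$, the transmitter $\Pi'$ does the following.

1. It guesses an integer $z(x)$ with $|z(x)|\le2^{L-1}$.
2. It guesses a word $\varphi(x)$, which must be 0 if $x>BT$. It dies unless $|\Delta^r\varphi(x)|\le B^{-r}$.
3. It emits a word $v'(x)$ within $2^{-P}$ of $\tfrac12\big(g(x)+\varphi(x)\cos\omega x\big)$, where
$$g(x)=2^{-L}\Big(z(x)+u_kR_k(x)\big(\psi(x-t_k)-\mathbf 1_{x\ge t_k}\big)\Big).$$

Set $z=\varphi=g=0$ outside $[1,T']$. The term containing $u_k$ vanishes in the first half of the block, so $u_k$ is not needed there. In every run we have $|g|\le1$ and
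$$2^L\big(g(x)-G(x)\big)=z(x)-Z(x)\qquad\text{for all }x\in\mathbb Z. \tag{4}$$

Call a run *faithful* if $z=Z$. The transmitter $\Pi'$ does not remember enough to check this condition. The frequency constraint will enforce it.

**The storage.** There are $M$ *slots*, each holding $L/2$ bits, which together is at least $N$ bits. Successive blocks empty slot 0, fill slot 0, empty slot 1, fill slot 1, and so on cyclically. One *cycle* of $2M$ blocks lasts at most $L^4/2$ rounds. The transmitter has a register $u$ of $L/2$ bits.

- To *fill* slot $j$ in block $k$, it uses $u_k=u$ and $R_k(t)=\binom{t-t_k}{j}$.
- To *empty* slot $j$ in block $k$, it first reads the slot into $u$, as described next. It then uses $u_k=-u$, and takes for $R_k$ the polynomial with which the slot was last filled. In the first cycle it simply sets $u=0$.

Reading works as follows. Suppose all earlier readings were correct. Then, on the first $M$ rounds of the block, $Z$ is a combination of the polynomials of the full slots, and the coefficients are their contents.

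Any family of polynomials $\binom{t-t'_j}{j}$, $0\le j<M$, with integers $t'_j$, is a basis over $\mathbb Z$ for the integer valued polynomials of degree below $M$. Evaluation at $M$ consecutive integers identifies these polynomials with $\mathbb Z^M$. So the content of slot $j$ is a fixed integer combination of $M$ consecutive values of $Z$. The transmitter accumulates the same combination of the values of $z$, modulo $2^{L/2}$, in the register $u$. By induction, all readings in a faithful run are correct.

**The simulation.** Assign as many as possible of the memory bits of $\Pi$, up to $N$, to the slots. The other bits, including the output word, stay in the memory of $\Pi'$.

One instruction of $\Pi$ takes two cycles. In the first, the bits it names are copied to a buffer as their slots pass through $u$. The instruction is then executed, and in the second cycle the bits are copied back.

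Round $x$ of $\Pi$ is simulated between rounds $B(x-1)$ and $Bx$. There is enough time because $B\ge L^6$. In round $Bx$, the transmitter $\Pi'$ dies unless $\varphi(Bx)$ equals the word that $\Pi$ emits. The first complete cycle after round $BT$ empties the slots without refilling them, and $u_k=0$ from then on.

Besides the bits of $\Pi$ that it keeps, $\Pi'$ stores the last $r+1$ values of $\varphi$ and $O(L)$ other bits. This totals $O(L^2/\log B)$ bits. It computes $\Delta^r\varphi(x)$ one term at a time, so each round needs $r+O(1)\le L$ instructions on at most $10P$ bits each. All the instructions can be written down in time $2^{O(L)}$.

A faithful run has the following properties.

- Every filling is cancelled one cycle later, so at most $M$ terms are present at any time. Hence $G$ vanishes outside $[0,T']$, and $|Z|$ and $2^L|G|$ are at most $M2^{3L/4}\le2^{L-1}$.
- The sequence $x\mapsto\varphi(Bx)$ is the output of a run of $\Pi$.

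### 6.2 Quiet transmitters stay quiet

Let $F$ and $v$ be as in Definition 4. Let $\Pi'$ simulate this run faithfully. It takes $\varphi(Bx)=v(x)$, and at the other integers $x$ it takes the word nearest to $F(x/B)$. By (2),
$$|\Delta^r\varphi|\le2(\sigma/B)^r+2^{r+2-P}\le B^{-r},$$
so the execution survives. Put
$$\tilde F(t)=\tfrac12\big(G(t)+F(t/B)\cos\omega t\big).$$
This function takes values in $[-1,1]$, vanishes outside $[0,T']$, and satisfies $|v'-\tilde F|\le2^{1-P}$ at the integers.

The frequencies of $F$ in $[-\sigma,\sigma]$ are moved to within $\sigma/B$ of $\pm\omega$, so they remain in $[-\sigma,\sigma]$. Hence the transform of $F(t/B)\cos\omega t$ has absolute integral at most $2^{-P}$ over $|\xi|>\sigma$. The same holds for $G$, since $|\hat G(\xi)|\le T'L^{-2L}|\xi|^{-J}$ by (3). So $\Pi'$ is quiet.

### 6.3 Loud transmitters stay loud

Suppose some run of $\Pi'$ has $\|v'\|_{>\sigma}<\epsilon/8$. We will find a run of $\Pi$ with $\|v\|_{>\sigma}<\epsilon$.

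Let $\varphi_1$ be the part of $\varphi$ with frequencies in $[-B^{-1/2},B^{-1/2}]$. The test in step 2 gives
$$\|\varphi-\varphi_1\|_2\le\sqrt{T'}\,B^{-r}(2\sqrt B)^r\le2^{2L}B^{-r/3}\le2^{-11L}.$$
Therefore
$$2v'=g+\varphi_1\cos\omega x+e,\qquad\text{where }\|e\|_2\le2^{-10L}. \tag{5}$$

We first show that the run is faithful. The frequencies of $\varphi_1\cos\omega x$ lie in $[-1/2,1/2]$. So (5) gives $\|g\|_{>1/2}\le\epsilon/4+2^{-10L}\le2^{-6L}$, and
$$\|\Delta^Jg\|_2\le2^{-J}\|g\|_2+2^J\|g\|_{>1/2}\le2^{1-2L}.$$
By (3) and (4), $|\Delta^J(z-Z)|<1$ everywhere. But $z-Z$ is integer valued, so $\Delta^J(z-Z)=0$. Since $z-Z$ vanishes for $x\le0$, it vanishes identically.

Thus $g=G$ on the integers, and $v(x)=\varphi(Bx)$ is the output of a run of $\Pi$. By (3),
$$\|g\|_{>\sigma}\le8^J\|\Delta^Jg\|_2\le8^J2^{2L}L^{-2L}\le2^{-10L}.$$
Using (5) again, we get $\|\varphi_1\cos\omega x\|_{>\sigma}\le\epsilon/4+2^{1-10L}$.

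The transform of $\varphi_1\cos\omega x$ is $\frac12\hat\varphi_1(\xi-\omega)+\frac12\hat\varphi_1(\xi+\omega)$. The two terms have disjoint supports, and $\sigma-\omega=\sigma/B$. Hence
$$\|\varphi_1\cos\omega x\|_{>\sigma}=\tfrac12\|\varphi_1\|_{>\sigma/B},$$
and so $\|\varphi\|_{>\sigma/B}\le\epsilon/2+2^{3-10L}<\epsilon$.

Restricting a sequence to the multiples of $B$ does not increase its $\ell_2$ norm, and it turns frequencies in $[-\sigma/B,\sigma/B]$ into frequencies in $[-\sigma,\sigma]$. Thus $\|v\|_{>\sigma}<\epsilon$. This proves Lemma 8. □

## 7 From a transmitter to datapoints

In this section we prove Lemma 9. The datapoints will lie along a system of tracks, and a fitting polynomial must follow one track at a time. The height of a track encodes the state of the transmitter. A tiny ripple on the track, at almost the highest frequency that the degree allows, carries the output. The output of a loud transmitter will push some of the ripple beyond that frequency.

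### 7.1 Envelopes

Let $Q=2^{P-4}$. An *envelope* is a 1-Lipschitz function $A:\mathbb R\to[-1,1]$ with the following properties. It vanishes outside $[0,T+\frac12]$. Its values at multiples of $1/Q$ are words, and it is linear in between. At the integers it agrees with the output of some run.

If the transmitter is quiet, there is an envelope with
$$|A-F_0|\le2^{2-P}\quad\text{at all multiples of }1/Q. \tag{6}$$
To get it, use $v$ at the integers and the word nearest to $F$ at the other multiples. By (2), consecutive values differ by at most $1/(2Q)+2^{3-P}=1/Q$.

**Lemma 10.** *Let $\gamma=2^{-41L}$. If the transmitter is $2^{-7L}$-loud, then for every envelope $A$ there is a frequency $\xi_0\ge\sigma+\gamma$ with $|\hat A(\xi_0)|\ge2^{-32L}$.*

PROOF: Let $v$ be the restriction of $A$ to $\mathbb Z$. Some $\xi\in(\sigma,\pi]$ has $|\hat v(\xi)|\ge2^{-7L}$. Consider the 1-periodic function
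$$\tau\mapsto\sum_{x\in\mathbb Z}A(\tau+x)e^{-i\xi(\tau+x)}.$$
It is $2^{4L+3}$-Lipschitz, its value at 0 is $\hat v(\xi)$, and its Fourier coefficients are $\hat A(\xi+2\pi j)$.

Apply Parseval's identity to its derivative, followed by Cauchy–Schwarz. This shows that the coefficients with $|j|>2^{23L}$ have absolute sum at most $2^{4L+3}2^{-23L/2}\le2^{-7L-1}$. So some other coefficient has absolute value at least $2^{-31L}$.

Every $|\xi+2\pi j|$ exceeds $\sigma$, and $|\hat A|$ is even and $2^{8L}$-Lipschitz. We may therefore take $\xi_0=|\xi+2\pi j|+\gamma$. □

The envelopes are described by the paths of a graph with layers $0,\ldots,Q(T+1)$. A vertex in layer $i$ records the word $A(i/Q)$ and the memory after round $\lfloor i/Q\rfloor$. The edges check the Lipschitz condition and, at integer times, one round of the transmitter. Name the vertices by strings of $w_1=O(L)$ bits. Layer 0, and each layer with $i/Q\ge T+\frac12$, has a single vertex, named by the zero string.

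We need to traverse this graph while changing one bit at a time. A *state* is a pair of names, read as an integer in $[0,S)$, where $S=4^{w_1}$. Going from layer $i$ to layer $i+1$ takes $w_1$ *steps*. The half of the state holding the current vertex is *frozen*. The other half is overwritten, one bit per step, and the last step is allowed only if it completes an edge. The halves then exchange roles.

Let $V=w_1Q$, and let step $k$ occupy the time interval $[k,k+1]$. The steps with $0\le k<V(T+1)$ are *active*. All other steps are *idle*, and allow only the move $0\to0$.

In each step there is an index $j$ such that every allowed move $a\to b$ has $b-a\in\{0,\pm2^j\}$. The move has a word $\alpha$, recorded in the frozen half of both $a$ and $b$; for idle steps $\alpha=0$. A *walk* is a sequence $(a_k)_{k\in\mathbb Z}$ of states joined by allowed moves. Every walk spells out an envelope $A$, every envelope arises in this way, and $|\alpha-A(t/V)|\le1/Q$ throughout each step.

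### 7.2 The datapoints

Let $X$ be the least power of 2 that is at least $S$ and at least $V(T+1)$. Then $X=2^{\Theta(L)}$. Put
$$\theta=X^{-100},\quad Y=X^3,\quad\Lambda=16\ln(1/\theta),\quad H=2\Lambda,$$
$$\omega=H-\sigma/V,\quad\kappa=\theta Q/10,\quad K=2^{\zeta L}.$$
Here $\zeta>0$ is a small absolute constant, fixed in Lemma 11. Note that $\Lambda=\Theta(L)$ and $\Lambda\ge1000L$.

Let $\Phi(s)=\sqrt{\Lambda/\pi}\int_{-\infty}^se^{-\Lambda u^2}du$. For $-1\le s\le0$ we have the standard estimates
$$e^{-\Lambda s^2}/\Lambda\le\Phi(s)\le e^{-\Lambda s^2},\qquad\Phi'(s)\ge\max(1,2\Lambda|s|)\,\Phi(s). \tag{7}$$
The *track* of a move $a\to b$ in step $k$ is the function
$$y(t)=a+(b-a)\,\Phi(t-k-\tfrac12)+\kappa\alpha\cos\omega t .$$

In an active step, write $s=t-k-\frac12$, $h=2^j\Phi(s)$ and $\bar h=2^j-h$. Divide the step into:

- two *flat parts*, where $h\le\theta/10$ and where $\bar h\le\theta/10$;
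- two *outer gaps*, where $\theta/10<\min(h,\bar h)<4K\theta$;
- *inner gaps*, where $|2h-z|<8\kappa$ for an integer $z$ with $0<z<2^{j+1}$;
- the remaining intervals, which we call *clear*.

By (7), the left outer gap lies in $-0.26\le s\le-0.24$, and each outer gap has length at most $3\ln(40K)/\Lambda$. On an inner gap we have $|s|\le0.03$ and $dh/dt\ge1/4$, so the inner gaps have total length at most $64S\kappa$. Hence the gaps of a step have total length at most $\zeta/2$, and the first clear interval has length at least $1/5$. Every clear interval has length at least $1/(4S\sqrt\Lambda)$, because $dh/dt\le S\sqrt\Lambda$.

We claim that on a clear interval
$$\text{any two tracks differ by at least }\min(2\kappa,h,\bar h)\ge4K\theta. \tag{8}$$
Take moves $a\to b$ and $a'\to b'$. Without their ripples, the tracks differ by $a-a'+eh$, where $e\in\{0,\pm1,\pm2\}$. If $e=0$, this is a nonzero integer and (8) is clear. Otherwise it equals $\frac e2(2h-z)$ for an integer $z$.

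If $z=0$ then $a=a'$, and if $z=2^{j+1}$ then $b=b'$. In these two cases the ripples coincide, and the difference is at least $h$ or $\bar h$. For every other $z$ we have $|2h-z|\ge8\kappa$, and the ripples change the difference by at most $2\kappa$. This proves (8).

The *sample times* are the multiples of $\theta^2$ in $[-\theta^{-2},\theta^{-2}]$ that are not in a gap. A sample time $t$ belongs to step $\lfloor t\rfloor$, and it has a set of *legal values*:

- on a clear interval, the values of the tracks;
- on the left flat part, the values $a+\kappa\alpha\cos\omega t$ for the allowed moves $a\to b$;
- on the right flat part, the values $b+\kappa\alpha\cos\omega t$;
- in an idle step, only 0.

Set $d=\theta^{-4}$ and $\delta=\theta/Y$. For each sample time $t$ and each legal value $y$, include two copies of the datapoint
$$\big(\sin(Ht/d),\ y/Y\big).$$

It remains to adjust the threshold to $\rho$. Let $E$ be the number of sample times. More than half of them are idle. At each idle time, add single datapoints for the illegal values $1,2,\ldots,\lceil4/\rho\rceil$. Now $\rho m>2E$. Then add further copies of one legal idle datapoint, and stop as soon as their number $E'$ satisfies $2E+E'\ge\rho m$. At that moment $\lceil\rho m\rceil=2E+E'$.

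To a polynomial $p$ associate the function
$$q(t)=Y\,p(\sin(Ht/d)).$$
Distinct values at one time are at least $4K\theta$ apart. So for $1\le K'\le K$, a well-behaved $p$ is $(\rho,K'\delta)$-fitting exactly when $q$ is within $K'\theta$ of a legal value at every sample time.

All real numbers are computed to within $\theta^{20}$. By Markov's inequality this affects the residuals far less than the slack in our estimates, and we ignore it. The construction takes time $2^{O(L)}$. Also $K\ge\delta^{-c}$ for an absolute constant $c>0$.

Finally, to a walk $(a_k)$ associate the function
$$f(t)=\sum_k(a_{k+1}-a_k)\,\Phi(t-k-\tfrac12).$$
It is the convolution of $\Phi'$ with a step function whose height and length of support are at most $X$. So
$$|f|\le X,\qquad|\hat f(\xi)|\le X^2e^{-\xi^2/4\Lambda}. \tag{9}$$
By (7), on each step the function $f+\kappa\alpha\cos\omega t$ is within $X^2\theta^4$ of the track of the walk.

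### 7.3 A quiet transmitter gives a fitting polynomial

Take a walk for the envelope in (6). Let $f_0$ be the part of $f$ with frequencies in $[-H,H]$. By (9), $|f-f_0|\le X^2e^{-\Lambda}$. Put
$$q_0(t)=f_0(t)+\kappa F_0(t/V)\cos\omega t .$$
By (2) and (6), $|\alpha-F_0(t/V)|\le1/Q$ on every step. So $q_0$ is within $\theta/3$ of a legal value at every sample time.

The frequencies of $q_0$ lie in $[-H,H]$. Using (9) and $|\hat F|\le T$, we can write
$$q_0(t)=\int_0^H\big(g_1(\xi)\cos\xi t+g_2(\xi)\sin\xi t\big)\,d\xi,\qquad\int_0^H\big(|g_1|+|g_2|\big)\le Y.$$

Inside the cosine and the sine, replace $\xi$ by a number $lH/d$ within $2H/d$ of it. Here $0\le l\le d$, and $l$ is even for the cosine and odd for the sine. With these parities, $\cos lu$ and $\sin lu$ are polynomials of degree $l$ in $\sin u$. So the result is $Y\,p(\sin(Ht/d))$ for a well-behaved $p$.

For $|t|\le\theta^{-2}$, the replacement changes the value by at most $2YH\theta^2\le\theta/10$. Hence $p$ is $(\rho,\delta)$-fitting.

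### 7.4 A loud transmitter gives none

Suppose that the transmitter is $2^{-7L}$-loud and that $p$ is $(\rho,K\delta)$-fitting. The function $q$ is a trigonometric polynomial with frequencies in $[-H,H]$, and $|q|\le Y$. We first show that $q$ cannot leave a track by using the gaps.

**Lemma 11.** *If $\zeta$ is small enough, the following holds. Let $y$ be a track of step $k$, and let $I\subseteq[k,k+1]$ be an interval of length at least $1/5$. If $|q-y|\le2K\theta$ on $I$ outside a set of measure $\zeta$, then $|q-y|\le2^L\theta$ on all of $I$.*

PROOF: The function $q-y$ is entire. By Bernstein's inequality and the formula for $y$, it is bounded by $e^{5\Lambda}$ on the disc of radius 2 about $k+\frac12$. So its Taylor polynomial of degree $\lceil5\Lambda\rceil$ approximates it on $[k,k+1]$ within $e^{5\Lambda}4^{-5\Lambda}\le\theta$.

Remez's inequality, applied to this polynomial, gives
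$$|q-y|\le\theta+3K\theta\, e^{O(\sqrt\zeta\,\Lambda)}\quad\text{on }I.$$
Since $K=2^{\zeta L}$, and $\Lambda=O(L)$ independently of $\zeta$, this is at most $2^L\theta$ for small $\zeta$. □

**Lemma 12.** *There is a walk, with function $f$ and envelope $A$, such that*
$$|q(t)-f(t)-\kappa A(t/V)\cos\omega t|\le2^{L+1}\theta\qquad\text{for }|t|\le\theta^{-2}.$$

PROOF: Over a time $\theta^2$, the difference between $q$ and any track changes by at most $\theta/10$. So by (8), on each clear interval $q$ stays within $2K\theta$ of a single track. In the same way it follows a single legal value on each flat part, and the value 0 on each idle step.

Fix an active step, and let $y$ be the track that $q$ follows on the first clear interval. Suppose that $q$ follows $y$ on the first $i$ clear intervals, and that there is another. Apply Lemma 11 to the interval from the start of the first clear interval to the first sample time of the next one. At that time $|q-y|\le2^L\theta$. Also $h,\bar h\ge1/4$ there, so by (8) every other track is at least $2\kappa>(2^L+2K)\theta$ away from $y$. Hence $q$ follows $y$ on this interval too, and by induction on all of them.

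Next apply Lemma 11 from the last sample time of the left flat part to the first sample time of the right one. Legal values on a flat part are at least $1/2$ apart. So on the flat parts $q$ follows the initial and the final state of $y$. One more application of Lemma 11 gives $|q-y|\le2^L\theta$ on the whole step.

Since $q$ is continuous, the final state of each step is the initial state of the next. So the moves form a walk. Replacing its tracks by $f+\kappa A(t/V)\cos\omega t$ adds an error of at most $X^2\theta^4+\kappa/Q\le\theta$. □

We now detect the forbidden frequency. Take $\gamma$ and $\xi_0$ from Lemma 10 for this envelope, and let
$$W(\tau)=\Big(\frac{\sin(\gamma\tau/4)}{\gamma\tau/4}\Big)^2,\qquad\mathcal T(g)=\frac1V\int g(t)\,W(t/V)\,e^{-i(\omega+\xi_0/V)t}\,dt .$$
The function $\hat W/2\pi$ is a probability density on $[-\gamma/2,\gamma/2]$, and $\int W=4\pi/\gamma$. So $\mathcal T$ responds only to frequencies of at least $\omega+(\sigma+\gamma/2)/V$, which exceeds $H$. Therefore
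$$\mathcal T(q)=0,\qquad|\mathcal T(f)|\le X^2e^{-\Lambda}\le\theta .$$

Let $e=q-f-\kappa A(t/V)\cos\omega t$. For $|t|\le\theta^{-2}$ use Lemma 12. Elsewhere use $|e|\le2Y$ and $W(\tau)\le16/(\gamma\tau)^2$. This gives
$$|\mathcal T(e)|\le2^{L+1}\theta\cdot\frac{4\pi}{\gamma}+\frac{64\,YV\theta^2}{\gamma^2}\le2^{43L}\theta .$$
By linearity,
$$|\mathcal T(\kappa A(t/V)\cos\omega t)|\le2^{44L}\theta. \tag{10}$$

On the other hand,
$$\mathcal T(\kappa A(t/V)\cos\omega t)=\frac\kappa2\Big(\widehat{AW}(\xi_0)+\widehat{AW}(\xi_0+2\omega V)\Big).$$
Since $0\le1-W(\tau)\le(\gamma\tau)^2$, the first transform is within $\gamma^2(T+1)^3\le2^{-70L}$ of $\hat A(\xi_0)$. Since $AW$ is 2-Lipschitz, integration by parts bounds the second by $(T+1)/(\omega V)\le2^{-90L}$.

By Lemma 10, the left side of (10) is therefore at least $2^{-33L}\kappa\ge2^{66L}\theta$. This contradicts (10), and completes the proofs of Lemma 9 and Theorem 2. □

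## 8 Conclusions

Finding one curve in noisy data does not require exponential search. Under ETH it does require superpolynomial search, and the amount required is nearly that dictated by the information a bounded polynomial carries past a point.

Several questions remain. Our bounds differ by a factor of $(\log\log n)^2$ in the exponent. The hard instances have $\delta$ polynomially small in $d$, and we do not know whether the Single Curve Problem can be solved in polynomial time for fixed $\delta$. The hard instances also contain polynomially many tracks, so they do not settle the complexity of a mixture of two polynomials with equal weights. Finally, Theorem 2 concerns the problem as posed, with the given $\rho$ and $d$. It does not restrict algorithms that may give up a constant fraction of the points or use a larger degree.
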